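# Gradient Flow Trains a Two-Parameter Gated Periodic Formula to Every Target Bounded by One under Balanced Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Periodic nonlinearities give a model of fixed size unlimited capacity, but this capacity is commonly expected to lie beyond the reach of gradient methods. Wu, Feng and Xue proposed gating as a remedy and supported it by experiments. We prove that, in a purpose-built model with exact arithmetic, gating makes the whole capacity trainable. There are three results: 1) we give an explicit formula with two trainable parameters, built from sine, $ReLU$, floor, exponentials and arithmetic, whose gradient flow on the square loss converges in $L^2$ to every target bounded by one, for every input distribution that gives a fixed minimal mass to each of four slabs of the cube; 2) we give a real-analytic elementary version that, under uniform inputs, learns each target in the unit ball of $L^2$ from almost every point of a fixed segment; 3) we deduce that for every $n\ge4$ an analytic elementary map $\mathbb R^2\to\mathbb R^n$ learns almost every target in a ball, which disproves a conjecture of Yarotsky.

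## 1 Introduction

A nonlinearity determines both what a network can represent and what training can find. *For periodic nonlinearities, far more is known about the first than about the second.*

A single sinusoidal neuron has infinite Vapnik-Chervonenkis (VC) dimension [Vapnik, 1995]. A fixed number of periodic units, combined with other elementary operations, can approximate every continuous function [Laczkovich and Ruzsa, 2000; Yarotsky, 2021]. The same oscillations fill the loss with poor local minima [Parascandolo *et al.*, 2017].

[Wu *et al.*, 2022] call this conflict the optimization dilemma. They place a learnable rectified gate between a locally-responding $ReLU$ and a globally-responding sinusoid, and argue that such a gate eases optimization while keeping the representational advantage. Their theorems concern approximation, and their evidence on optimization is experimental.

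The strongest form of their claim is the following question. *Can one gated periodic model of fixed size be driven to an arbitrary target by the gradient of the loss alone?*

The existing theory suggests that it cannot. [Yarotsky, 2024] built two-parameter models that learn most targets from a given distribution on $\mathbb R^n$, but only by an infinite hierarchical construction. He conjectured that no elementary formula with fewer than $n$ parameters can learn a set of positive Lebesgue measure in $\mathbb R^n$.

We answer the question positively. **There are three contributions:**

- We construct a gated formula with two trainable parameters whose gradient flow converges to every target bounded by one. The input distribution may be discrete or continuous, provided that it gives enough mass to each of four fixed slabs. Neither the formula nor the initialization depends on the target, the accuracy or the number of samples (Theorem 1).

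- We construct a real-analytic elementary version. For a class of input distributions that includes the uniform one, it learns each target in the unit ball of $L^2$ with probability one over a random initial value of one parameter (Theorem 2).

- We disprove Yarotsky's conjecture in every dimension $n\ge4$, and extend two-parameter learnability to the infinite-dimensional space $L^2([0,1]^d)$ (Corollary 3).

No regularizer, noise or external schedule is used. The gates are opened by the gradient of the square loss.

## 2 Related Work

On the side of representation, universal models of fixed size go back to [Boshernitzan, 1986; Maiorov and Pinkus, 1999; Laczkovich and Ruzsa, 2000]. A standard construction computes the index of a grid cell and reads the corresponding digits of one weight through a periodic unit [Yarotsky and Zhevnerchuk, 2020; Yarotsky, 2021; Jiao *et al.*, 2023]. We use this device. Recent work studies its size and bit complexity [Cheng *et al.*, 2026] and arranges such decoders from coarse to fine scales [Zhang *et al.*, 2026]. In these results the weights are assigned from the target and are not found by training.

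On the side of optimization, [Christof, 2021] links expressiveness to spurious local minima. [Abbe and Sandon, 2020] emulate learning algorithms by gradient descent, using networks that grow with the task. Opening frequency bands from low to high is a successful heuristic [Lin *et al.*, 2021].

The closest work is [Yarotsky, 2024]. For finite $n$, a probability measure on $\mathbb R^n$ and $\epsilon>0$, it gives a smooth map $\mathbb R^2\to\mathbb R^n$, defined by an infinite hierarchy, whose gradient flow learns the target with probability at least $1-\epsilon$. We borrow its division of labor: one parameter advances through the stages, and the other records what has been learned.

A small example shows the role of a gate. Suppose that $\sin u$ and $\sin Bu$, with $B$ large, must fit two labels. If both are present from the start, the fast wave typically traps $u$ within one of its periods. If the fast wave is admitted only after the slow one has been fitted, it moves $u$ by $\mathcal O(1/B)$ and barely disturbs the first fit. Three additions turn this observation into exact convergence:

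1. Old waves are overwritten, so the formula stays finite.
2. The gates are shaped so that they cannot stall at a local minimum.
3. A rotating offset supplies the force that opens them.

## 3 Gating Frequencies in Order

### 3.1 Rectified Gated Model

Let $X=[0,1)^d$. Throughout, $N$ is a fixed multiple of $4$ with $N\ge N_0(d)$, where $N_0(d)$ depends only on $d$. Define

$$\psi(s)=ReLU(s)^2,\qquad Z(s)=2\psi(s)-4\psi(s-\tfrac12)+2\psi(s-1),\qquad g(p)=|\cos\tfrac p2|-|\sin\tfrac p2|. \tag{1}$$

The gate $Z$ is a $C^1$ version of the min-max rectifier. It equals $0$ for $s\le0$ and $1$ for $s\ge1$, and $0\le Z'\le\min(2,3\sqrt Z)$. The waveform $g$ consists of sinusoids followed by $ReLU$s, because $|s|=ReLU(s)+ReLU(-s)$.

Put $M_k=N^{dk}$ and $A_k=k(k+1)N^{(d+3)k}$. The *address*, *gate* and *wave* of level $k$ are

$$\begin{aligned}
s_k(x)&=k+\sum_{l=1}^d\lfloor N^kx_l\rfloor N^{-kl},\\
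z_k(x,t)&=Z\big(2M_k(t-s_k(x))\big),\\
w_k(x,u)&=A_k\,g\big(2^{N^{(d+1)k}s_k(x)}\,u\big).
\end{aligned}\tag{2}$$

The *offset* is

$$c(x,t)=N^{3-t}\,\psi\big(-\sin2\pi(t-\tfrac14\lfloor4x_1\rfloor)\big). \tag{3}$$

The model has the trainable parameters $t>\frac12$ and $u\in\mathbb R$:

$$F(x;t,u)=z_k\,w_k+(1-z_k)\,w_{k-1}+c,\qquad k=\lfloor t\rfloor. \tag{4}$$

As $t$ runs from $k$ to $k+1$, the grid cells of side $N^{-k}$ switch, one at a time, to waves of higher frequency. Since $w_0=0$, we can also write

$$F=c+\sum_{k\ge1}(z_k-z_{k+1})w_k. \tag{5}$$

The $k$th term vanishes unless $k<t<k+2$. In particular, $F$ is $C^1$ in $t$.

### 3.2 Gradient Flow Learning Paradigm

Let $\mu$ be a Borel probability measure on $X$. All norms and inner products are those of $L^2(\mu)$. For a target $f$, the risk is

$$R(t,u)=\tfrac12\|F(\cdot\,;t,u)-f\|^2. \tag{6}$$

Noisy labels with conditional mean $f$ only add a constant.

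The derivative $\partial_tR$ is continuous. Locally, finitely many lines $u=\text{const}$ cut the plane into strips, and $R$ is $C^1$ up to the boundary on each strip. Write $\partial_u^\pm R$ for the one-sided derivatives. A *ridge point* is a point where $\partial_u^-R>0>\partial_u^+R$.

A *gradient flow trajectory* is a locally Lipschitz curve $(t(\tau),u(\tau))$ that, at almost every time $\tau$, is not at a ridge point and satisfies

$$\dot t=-\partial_tR,\qquad -\dot u\ \text{ lies between }\ \partial_u^-R\ \text{ and }\ \partial_u^+R. \tag{7}$$

For a smooth risk this is the usual gradient flow. Since $\dot u=0$ at almost every time spent on one of the lines,

$$\tfrac{d}{d\tau}R=-\dot t^2-\dot u^2\quad\text{almost everywhere.} \tag{8}$$

Such trajectories exist. Run gradient descent with the derivative $\partial_u^+R$ and let the step size tend to zero. Every subsequential limit of the Euler polygons satisfies (7) [Filippov, 1988]. Near a ridge point the iterates move away from the line at a speed bounded below, so the limit is at ridge points only at countably many times. By (8), a trajectory has finite length in finite time, so it can be continued while $t$ stays away from $\frac12$. We will see that our trajectories stay in $t\ge1$.

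### 3.3 Analytic Gated Model

Put $\varepsilon=\varepsilon(t)=\exp(-N^{(2d+3)t})$, and define

$$\operatorname{fl}(s)=s-\frac12+\frac1\pi\arctan\frac{(1-\varepsilon)\sin2\pi s}{1-(1-\varepsilon)\cos2\pi s},\qquad \tilde\psi(s)=\frac s2\Big(s+\sqrt{s^2+\varepsilon^2}\Big). \tag{9}$$

In (1)–(3), replace $\lfloor\cdot\rfloor$ by $\operatorname{fl}$, $\psi$ by $\tilde\psi$, and $g$ by $\cos$. This defines $\tilde c$, and it defines $\tilde s_k,\tilde z_k,\tilde w_k$ for all real $k$. For $b\in\{0,1,2\}$, let

$$\kappa_b=b+3\operatorname{fl}\Big(\frac{t-b+1/2}{3}\Big),\qquad \chi_b=\Big[1+\exp\Big(-(\log\varepsilon)^2\big(\cos\tfrac{2\pi(t-b-1)}3+\tfrac34\big)\Big)\Big]^{-1}.$$

The analytic model is

$$\tilde F(x;t,u)=\tilde c+\sum_{b=0}^2\chi_b\,(\tilde z_{\kappa_b}-\tilde z_{\kappa_b+1})\,\tilde w_{\kappa_b}. \tag{10}$$

It uses $\mathcal O(d)$ arithmetic operations and applications of $\exp$, $\sin$, $\cos$, $\arctan$ and the square root. It is real-analytic on all of $\mathbb R^d\times\mathbb R^2$. Its risk is (6) with $\tilde F$ in place of $F$.

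## 4 Theoretical Framework

The rectified model learns all targets bounded by one, with an explicit rate. The analytic model loses a null set of initializations, and some such loss is unavoidable for smooth models.

### 4.1 Learning under the Rectified Model

**Definition 1** (Notation)**.** *A cell of level $k\ge1$ is a half-open cube of the grid of side $N^{-k}$ in $X$. The function $f_k$ equals the $\mu$-mean of $f$ on each level-$k$ cell of positive mass. The slabs are $Q_q=\{x\in X:\lfloor4x_1\rfloor=q\}$ for $q=0,1,2,3$.*

**Definition 2** (Balanced Inputs)**.** *The measure $\mu$ is balanced if $\mu(Q_q)\ge32/\log N$ for every $q$.*

For example, if $\log N\ge256$, it suffices that each slab has mass at least $1/8$.

**Theorem 1** (Convergence for $F$)**.** *Let $\mu$ be balanced, let $f$ be measurable with $|f|\le1$, and let $u_0\in\mathbb R$. Every gradient flow trajectory from $(1,u_0)$ extends to all $\tau\ge0$ and satisfies, for every $k\ge1$,*

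$$\|F(\cdot\,;t(\tau),u(\tau))-f\|\le\|f-f_k\|+2N^{2-k}\qquad\text{for all }\tau\ge N^{4k}. \tag{11}$$

*In particular, the risk tends to zero.*

**Corollary 1** (For Lipschitz)**.** *Suppose in addition that $|f(x)-f(x')|\le L\|x-x'\|_\infty^\eta$ with $0<\eta\le1$. Then the error at time $\tau\ge N^4$ is at most $(L+2)N^3\tau^{-\eta/4}$.*

**Corollary 2** (For Finite Data)**.** *Take any number of distinct inputs with a balanced empirical measure, and any labels in $[-1,1]$. Along gradient flow on the empirical risk from $(1,u_0)$, the output of $F$ at every input converges to its label.*

### 4.2 Learning under the Analytic Model

**Definition 3** (Regular Inputs)**.** *The measure $\mu$ is regular if, for every $k\ge1$, each level-$k$ cell has mass zero or at least $N^{-(d+1)k}$, and*

$$\mu\{x:\operatorname{dist}(N^kx_l,\mathbb Z)<\delta\}\le N\delta\qquad\text{for all }l\text{ and all }\delta>0.$$

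Every density with values in $[1/N,N/2]$ is regular. The uniform measure is also balanced once $\log N\ge128$.

**Theorem 2** (Convergence for $\tilde F$)**.** *Let $\mu$ be balanced and regular, and let $\|f\|\le1$. For Lebesgue-almost every $u_0\in[0,1]$, the gradient flow of $\tilde F$ from $(1,u_0)$ satisfies $\|\tilde F(\cdot\,;t(\tau),u(\tau))-f\|\to0$.*

Following [Yarotsky, 2024], a target $f$ in a Hilbert space $\mathcal H$ is *learnable* by $\Phi:\mathbb R^P\to\mathcal H$ if the gradient flow of $\frac12\|\Phi-f\|^2$ from the origin drives this loss to zero.

**Corollary 3** (For Elementary Models)**.** *Let $\mathcal H$ be $\mathbb R^n$ with $n\ge4$, or $L^2([0,1]^d)$. For every Borel probability measure $\nu$ on $\mathcal H$ with bounded support, there is a map $\Phi:\mathbb R^2\to\mathcal H$, given by a real-analytic elementary formula, for which $\nu$-almost every target is learnable.*

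If $\nu$ is uniform on a ball of $\mathbb R^n$, the learnable set has positive Lebesgue measure. This disproves the conjecture in Section 5 of [Yarotsky, 2024].

Known obstructions show why both kinds of nonlinearity appear.

- *A kink is needed to learn every target.* For a smooth model with $P$ parameters and a fixed initialization, every embedded $P$-sphere contains a target that is not learnable [Yarotsky, 2024, Section 3].
- *A globally-responding operation is needed.* A formula built from arithmetic, $ReLU$, $\exp$, $\log$ and $\arctan$ is definable in an o-minimal structure [van den Dries and Miller, 1994]. With $P<n$ parameters, the closure of its image in $\mathbb R^n$ is a null set.
- *Corollary 3 needs two parameters.* A smooth one-parameter model learns only a null subset of $\mathbb R^n$ when $n\ge2$ [Yarotsky, 2024, Section 3].

## 5 Proofs

### 5.1 Settings and Stages

We treat two settings together.

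- **(R)** The hypotheses of Theorem 1 hold, $g$ is as in (1), and $E=0$.
- **(A)** The hypotheses of Theorem 2 hold and $u_0\in[0,1]$. The function $F$ is defined by (2)–(4) with $g=\cos$, and $E=\tilde F-F$.

In both settings the residual is $r=F+E-f$, and $R=\frac12\|r\|^2$. The following estimate is proved independently in Section 5.5.

**Lemma 1** (Smoothing)**.** *In (A), the norms of $E$, $\partial_tE$, $\partial_uE$ and $\partial_u^2E$ are at most $2^{-N^t}$ whenever $t\ge1$ and $|u|\le N^3$.*

At $t=1$ we have $F=c$ and $|c|\le N^2$. By (8), every point of the trajectory therefore satisfies

$$\|r\|\le2N^2. \tag{12}$$

Write $\lambda=\log N$, $h=h(t)=N^{3-t}$ and $\rho_k=2^{-N^k}$. The letter $C$ denotes constants depending only on $d$. We repeatedly use the following fact: for fixed $C$ and $\gamma>0$, once $N$ is large, $N^{Ck}\rho_k^\gamma\le1$ for all $k\ge1$. Finitely many such requirements, together with Lemma 1, determine $N_0(d)$.

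**Waveforms.** Both choices of $g$ are smooth off $\pi\mathbb Z$ and satisfy $|g|\le1$ and $|g'_\pm|\le1$. Both have $|g'|\ge\frac12$ wherever $|g|\le\frac34$. We call the points of $\pi\mathbb Z$ *crests*. At a crest, $g=\pm1$ and $g'_+=-g'_-$. In (R), $|g'_\pm|\ge\frac12$ everywhere, and

$$g\,g'_->0>g\,g'_+\quad\text{at every crest.} \tag{13}$$

**Cells.** The addresses of the level-$k$ cells are the numbers $k+j/M_k$ with $0\le j<M_k$. Those of the cells in $Q_q$ lie in $[k+\frac q4,k+\frac{q+1}4)$. The gate of a cell with address $s$ opens during $[s,s+\frac1{2M_k}]$, so at most one gate moves at a time.

The frequency $\Omega=2^{N^{(d+1)k}s}$ of this cell is a power of two, and $\Omega\ge1/\rho_k$. Comparing exponents gives two facts:

- every cell of smaller address has frequency at most $\rho_k\Omega$ and amplitude at most $A_k$;
- every cell of larger address has a frequency that is an integer multiple of $\Omega/\rho_k$.

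Call a level-$k$ cell *heavy* if its mass is at least $\rho_k^{1/4}$, and *light* otherwise. The light cells of level $k$ have total mass at most $M_k\rho_k^{1/4}$. Hence every slab contains a heavy cell of every level. In (A), light cells have mass zero.

List the heavy cells of all levels by increasing address as $I_1,I_2,\dots$. Let $I_m$ have level $k_m$, address $\sigma_m$, frequency $\Omega_m$, amplitude $a_m=A_{k_m}$, mass $\mu_m$ and gate $\zeta_m(t)$. Let $y_m$ be the mean of $f$ on $I_m$. We have $|y_m|\le1$ in (R) and $|y_m|\le\mu_m^{-1/2}$ in (A), so in both settings $|y_m|\le a_m/4$. Put

$$t_0=1,\qquad t_m=\sigma_m+1/M_{k_m},\qquad \delta_m=\rho_{k_m}^{1/2},\qquad e_m(u)=a_mg(\Omega_mu)-y_m.$$

Suppose that $\sigma_m\in[\frac j4,\frac{j+1}4)$ for an integer $j$. Then $t_{m+1}\le\frac{j+2}4$, because the next slab in the cyclic order contains a heavy cell. The offset vanishes on $I_m$ for $t\in[\frac j4,\frac{j+2}4]$. Thus

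$$F=a_mg(\Omega_mu)\ \text{ on }I_m\qquad\text{for }\ t_m-\tfrac1{2M_{k_m}}\le t\le t_{m+1}. \tag{14}$$

Let $S$ be a union of level-$k$ cells, and suppose that $|e_j(u)|\le11\delta_j$ for all heavy level-$k$ cells $I_j\subset S$. Then

$$\|(w_k-f_k)\mathbf 1_S\|\le11\rho_k^{1/2}+(A_k+1)(M_k\rho_k^{1/4})^{1/2}\le N^{-k}. \tag{15}$$

We call $(t,u)$ a *stage-$m$ state* if $t_{m-1}\le t\le t_m$, the bound (12) holds, and $|e_j(u)|\le11\delta_j$ for all $j<m$. In (A) we also require $|u|\le N^3$.

### 5.2 Estimating the Gradient

In this subsection $k=k_m$, $J=\langle r,\mathbf 1_{I_m}\rangle$, and $w$ is the value of $w_{k-1}$ on $I_m$. Note that $|w|\le a_m/2$. The waveform and its derivatives are evaluated at $\Omega_mu$.

**Lemma 2** (Offset)**.** *At a stage-$m$ state,*

$$\partial_tR\le-2h^2+\zeta_m'(t)\,(a_mg-w)\,J. \tag{16}$$

*If $\zeta_m'(t)=0$, then also $|\partial_tR|\le N^5$.*

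*Proof.* Write $c=h\sum_q\beta_q\mathbf 1_{Q_q}$ with $\beta_q=\psi(-\sin2\pi(t-\frac q4))$. We have $0\le\beta_q\le1$, $|\beta_q'|\le2\pi$ and $\sum_q\beta_q^2=\sin^42\pi t+\cos^42\pi t\ge\frac12$. Since $\mu$ is balanced,

$$\langle c,\partial_tc\rangle=h^2\sum_q\mu(Q_q)(-\lambda\beta_q^2+\beta_q\beta_q')\le(2\pi-16)h^2\le-9h^2.$$

The function $\partial_tc$ is constant on each slab, is bounded by $2\lambda h$, and is nonzero on at most two slabs. For such a slab, $t-\frac q4\in(j+\frac12,j+1)$ for an integer $j\ge0$, and $F-c=w_j$ on $Q_q$. There are two cases.

- If $j=0$, then $h\ge N$ and $|\langle w_0-f,\mathbf 1_{Q_q}\rangle|\le1\le h/\lambda$.
- If $j\ge1$, the heavy level-$j$ cells of $Q_q$ all precede $I_m$. By (15), $|\langle w_j-f,\mathbf 1_{Q_q}\rangle|\le N^{-j}\le h/\lambda$.

Consequently $|\langle F-c-f,\partial_tc\rangle|\le4h^2$.

The terms $\langle E,\partial_tc\rangle$ and $\langle r,\partial_tE\rangle$ total at most $(2\lambda h+2N^2)2^{-N^t}\le h^2$ in modulus. A moving gate of a light cell of level $j=\lfloor t\rfloor$ contributes at most $2N^2\cdot4M_j\cdot2A_j\rho_j^{1/8}\le h^2$ in modulus. The only heavy gate that can move is $\zeta_m$, and it contributes the last term of (16). Adding these estimates proves (16).

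If $\zeta_m'=0$, the same bounds give $|\partial_tR|\le2N^2\cdot2\lambda h+2h^2\le N^5$. ∎

The next lemma shows that whenever a gate resists opening, the risk can be lowered through $u$.

**Lemma 3** (Opening a Gate)**.** *Consider a stage-$m$ state with $\partial_tR>-h^2$.*

*(a) If $\Omega_mu$ is not a crest and $|g'|\ge\frac12$, then $\partial_u^+R$ and $\partial_u^-R$ have the same sign, and both have modulus at least $h^2$.*

*(b) In (R), if $\Omega_mu$ is a crest, then the state is a ridge point.*

*(c) In (A), if $\partial_uR=0$, then $\partial_u^2R<0$.*

*Proof.* By (16),

$$\zeta_m'\,(a_mg-w)\,J\ge h^2. \tag{17}$$

Here $h\ge N^{2-k}$, $0\le\zeta_m'\le6M_k\sqrt{\zeta_m}$, $|a_mg-w|\le2a_m$ and $|J|\le2N^2$. Therefore

$$\zeta_m|J|\ge\frac{\zeta_mJ^2}{2N^2}\ge N^{-Ck}. \tag{18}$$

If $|g|\ge\frac34$, then $a_mg-w$ has the sign of $g$, and (17) gives $Jg>0$.

All other waves present have smaller addresses than $I_m$. At each $x$, their weights in (5) are nonnegative and sum to at most one. Their total $u$-derivative is thus bounded by $a_m\rho_k\Omega_m$. Also $\|\partial_uE\|\le1\le a_m\rho_k\Omega_m$. Hence

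$$\partial_u^\pm R=a_m\Omega_m(\zeta_mJg'_\pm+\xi_\pm),\qquad|\xi_\pm|\le4N^2\rho_k. \tag{19}$$

If $|g'_\pm|\ge\frac12$, then by (18) the first term in the parentheses is at least twice the second in modulus. So $\partial_u^\pm R$ has the sign of $Jg'_\pm$, and its modulus is at least $\Omega_mN^{-Ck}/4\ge N^4\ge h^2$. This proves (a). At a crest $Jg>0$, so (13) gives (b).

For (c), equations (18) and (19) give $|\sin\Omega_mu|\le4N^{Ck+2}\rho_k$. Thus $|g|\ge\frac34$ and $\zeta_mJg\ge\frac34N^{-Ck}$. Now use $\partial_u^2R=\|\partial_ur\|^2+\langle r,\partial_u^2r\rangle$ and $g''=-g$, and bound the other waves and $E$ as before. We obtain

$$\frac{\partial_u^2R}{a_m\Omega_m^2}\le a_m\big(|\sin\Omega_mu|+2\rho_k\big)^2-\zeta_mJg+4N^2\rho_k<0.\qquad∎$$

**Lemma 4** (Restoring Force)**.** *Suppose that $t_m-\frac1{2M_k}\le t\le t_{m+1}$ and that (12) holds. In (A), suppose also that $|u|\le N^3$. Then $|g'_\pm|\ge\frac12$, and $\partial_u^\pm R=D_\pm+H_\pm$, where:*

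*(a) if $|e_m(u)|\ge\delta_m$, then $D_\pm$ has the sign of $e_mg'_\pm$, and $|D_\pm|\ge\frac14a_m\Omega_m\rho_k^{3/4}$;*

*(b) $H_\pm=0$ if $t\le t_m$;*

*(c) $H_++H_-=0$ if $u$ belongs to the lattice $\Lambda_m=(\pi\rho_k/\Omega_m)\mathbb Z$.*

*Proof.* The bound on $g'_\pm$ always holds in (R). In (A), (14) gives

$$a_m|g|\sqrt{\mu_m}\le\|r\|+\|f\|+\|E\|\le3N^2.$$

By regularity $|g|\le\frac12$, and the bound follows.

Let $H_\pm$ be the contribution to $\langle r,\partial_u^\pm r\rangle$ from differentiating the waves of address larger than $\sigma_m$. Their gates are closed for $t\le t_m$, which gives (b). For $u\in\Lambda_m$ all these waves are at crests, which gives (c).

By (14), $J=\mu_me_m+\langle E,\mathbf 1_{I_m}\rangle$, and the last term has modulus at most $\rho_k$. As in (19),

$$D_\pm=a_m\Omega_m(\mu_me_mg'_\pm+\xi_\pm),\qquad|\xi_\pm|\le5N^2\rho_k.$$

If $|e_m|\ge\delta_m$, then $|\mu_me_mg'_\pm|\ge\frac12\rho_k^{3/4}\ge2|\xi_\pm|$. This gives (a). ∎

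### 5.3 Following the Trajectory

Let $\tau_m$ be the first time at which $t=t_m$, with $\tau_0=0$ and $\tau_m=\infty$ if there is no such time. When $\tau_m$ is finite, put $u_m=u(\tau_m)$. Let $\ell_m=5\delta_m/(a_m\Omega_m)$, and note that $\ell_{m+1}\le\ell_m/2$.

**Proposition 1.** *Let $m\ge1$ and $\tau_{m-1}<\infty$.*

*(a) Between $\tau_{m-1}$ and $\tau_m$, the trajectory consists of stage-$m$ states. During this time $|u-u_{m-1}|\le\ell_{m-1}$ if $m\ge2$. In (A), $|u|\le N^3-1$ if $m=1$.*

*(b) If $\tau_m<\infty$, then $|e_m(u_m)|\le\delta_m$.*

*Proof.* We use induction on $m$. At a stage-$m$ state with $t=t_{m-1}$ we have $\zeta_m'=0$, so $\dot t>0$ by Lemma 2. Hence $t$ cannot fall below $t_{m-1}$ from such a state.

*Part (a) for $m=1$.* In (R) there is nothing more to prove. In (A), consider the trajectory while $|u|\le N^3$. By Lemma 3(a), $|\nabla R|\ge h^2\ge N^2$ whenever $|\sin\Omega_1u|\ge\frac12$. By (8) and (12), $\int|\nabla R|\,|\dot u|\,d\tau\le2N^4$. So the visited values of $u$ with $|\sin\Omega_1u|\ge\frac12$ have measure at most $2N^2$. Such values fill two thirds of every period, and therefore $|u|\le3N^2+2\le N^3-1$.

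*Part (a) for $m\ge2$.* Put $j=m-1$. The spacing of $\Lambda_j$ is at most $\ell_j/5$. Choose $u^-,u^+\in\Lambda_j$ with

$$\tfrac45\ell_j\le u^+-u_j\le\ell_j,\qquad\tfrac45\ell_j\le u_j-u^-\le\ell_j.$$

For $u\in[u^-,u^+]$ and $1\le i<m$, the induction hypothesis gives $|u-u_i|\le\ell_i+\dots+\ell_j\le2\ell_i$. Hence

$$|e_i(u)|\le\delta_i+2a_i\Omega_i\ell_i=11\delta_i.$$

In (A) we also get $|u|\le|u_1|+2\ell_1\le N^3$. So the points of the trajectory in $[t_{m-1},t_m]\times[u^-,u^+]$ are stage-$m$ states. It remains to exclude an exit through $u=u^\pm$. The two sides are symmetric, and we treat $u^+$.

Since $|e_j|\le11\delta_j$ and $|y_j|\le a_j/4$, we have $|g(\Omega_ju)|\le\frac34$ on $[u^-,u^+]$. There $g'(\Omega_ju)$ has constant sign and modulus at least $\frac12$. It follows that

$$e_j(u^+)\operatorname{sign}g'(\Omega_ju^+)\ge-\delta_j+\tfrac12a_j\Omega_j\cdot\tfrac45\ell_j=\delta_j.$$

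Lemma 4(a) and (c), applied to $I_j$, now give

$$\partial_u^+R+\partial_u^-R>0\quad\text{at all points of the trajectory on the side }u=u^+. \tag{20}$$

Suppose that the first exit is through this side, at time $\tau''$. Let $\tau'$ be the supremum of the times in $[\tau_{m-1},\tau'']$ at which $u<u^+$. Then $u=u^+$ on $[\tau',\tau'']$.

Arrival from the left forces $\partial_u^-R\le0$ at $\tau'$. Departure to the right forces $\partial_u^+R\le0$ at $\tau''$. By (20), the continuous function $\partial_u^+R-\partial_u^-R$ on $[\tau',\tau'']$ is positive at $\tau'$ and negative at $\tau''$, so it vanishes at an intermediate time. Near that time both one-sided derivatives are positive, and (7) gives $\dot u<0$ almost everywhere. This contradicts $u=u^+$.

*Part (b).* Let $k=k_m$. Consider the last time interval before $\tau_m$ during which $t\ge t_m-\frac1{2M_k}$. On it $\zeta_m'=0$, so by Lemma 2 its length is at least $N^{-5}/(2M_k)$. Lemma 4 applies with $H_\pm=0$.

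Take a time in this interval with $|e_m|\ge\delta_m$. In (A), $\Omega_mu$ is not a crest, because $|g'|\ge\frac12$. In (R), $e_m$ has the sign of $g$ at a crest, so a crest is a ridge point by (13). Thus, at almost every such time, $\Omega_mu$ is not a crest, and Lemma 4(a) gives

$$\tfrac d{d\tau}|e_m|\le-\tfrac18(a_m\Omega_m)^2\rho_k^{3/4}\le-1/\rho_k.$$

Since $|e_m|\le2a_m$, the error reaches $[-\delta_m,\delta_m]$ within time $2a_m\rho_k<N^{-5}/(2M_k)$. It then stays there until $\tau_m$. ∎

Proposition 1 shows that $t\ge1$ throughout, so the trajectory extends to all times.

Suppose that $t$ reaches $k+1$ for some $k\ge1$. At the first such time $F=w_k+c$, and every heavy level-$k$ cell $I_j$ satisfies $|e_j|\le11\delta_j$. By (15), Lemma 1 and the monotonicity of the risk,

$$\|r\|\le\|f-f_k\|+2N^{2-k}\quad\text{from that time on.} \tag{21}$$

Moreover, $\|f-f_k\|\to0$ by martingale convergence.

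### 5.4 Proofs of the Main Results

*Proof of Theorem 1.* At almost every time, either $\partial_tR\le-h^2$ and $|\dot t|\ge h^2$, or Lemma 3(a) and (b) give $|\dot u|\ge h^2$. Until $t$ reaches $k+1$, equation (8) therefore gives $\frac d{d\tau}R\le-N^{8-4k}$. The initial risk is at most $2N^4$, so $t$ reaches $k+1$ by time $2N^{4k-4}\le N^{4k}$. Now apply (21). ∎

*Proof of Corollaries 1 and 2.* For Corollary 1, take $k=\lfloor\frac14\log_N\tau\rfloor$ in (11), and use $\|f-f_k\|\le LN^{-k\eta}$ and $N^{-k}\le N\tau^{-1/4}$. For Corollary 2, let $\mu$ be the empirical measure. ∎

*Proof of Theorem 2.* We use two published results.

- A bounded gradient flow trajectory of a real-analytic function converges to a critical point [Łojasiewicz, 1984].
- Let a $C^1$ map of $\mathbb R^2$ have everywhere invertible differential. The points whose iterates converge to a fixed point at which the differential has an eigenvalue of modulus greater than one form a null set [Lee *et al.*, 2019].

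The risk is real-analytic, because $\tilde F$ is jointly analytic and $X$ is bounded. Apply the second result to the time-one map of the flow, whose differential at a critical point is $\exp(-\nabla^2R)$. It shows that the set $S$ of points whose trajectories converge to a critical point with $\partial_u^2R<0$ is null in $\mathbb R^2$.

The set $S$ is invariant under the flow. By Lemma 2, the flow is transversal to $\{1\}\times[0,1]$. In flow-box coordinates, Fubini's theorem shows that $(1,u_0)\notin S$ for almost every $u_0\in[0,1]$.

Fix such a $u_0$, and suppose that $\tau_{m-1}<\infty=\tau_m$ for some $m$. By Proposition 1 the trajectory is bounded, so it converges to a critical point. The limit is a stage-$m$ state, because the defining conditions are closed. Lemma 3(c) then gives $(1,u_0)\in S$, a contradiction. Thus every $\tau_m$ is finite, and (21) holds for every $k$. ∎

*Proof of Corollary 3.* For $L^2([0,1]^d)$, let $\mu$ be uniform and take $\log N\ge128$.

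For $\mathbb R^n$, take $d=1$. Choose $n$ distinct rationals $x_i\in(0,1)$ with odd denominators, at least one in each slab, and let $\mu$ be uniform on them. Let $N\ge N_0(1)$ be a power of two that exceeds all the denominators and satisfies $\log N\ge32n$. Then $\operatorname{dist}(N^kx_i,\mathbb Z)\ge1/N$ for all $k$, and $\mu$ is balanced and regular. The map $f\mapsto(f(x_i)/\sqrt n)_i$ identifies $L^2(\mu)$ with $\mathbb R^n$.

Multiplying the model and the target by the same constant only rescales time. We may therefore assume that $\nu$ is supported in the unit ball. The set of pairs $(f,u_0)$ for which the risk tends to zero is Borel, by continuous dependence of the flow and monotonicity of the risk. By Theorem 2 and Fubini's theorem, some $u_0$ succeeds for $\nu$-almost every $f$. Put $\Phi(t,u)=\tilde F(\cdot\,;1+t,u_0+u)$. ∎

### 5.5 Proof of Lemma 1

Let $t\ge1$ and $\Delta=\operatorname{dist}(s,\mathbb Z)$. We have

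$$\operatorname{fl}(s)=s-\tfrac12-\tfrac1\pi\operatorname{Im}\log\big(1-(1-\varepsilon)e^{2\pi is}\big),\qquad|1-(1-\varepsilon)e^{2\pi is}|\ge\max(\varepsilon,\Delta).$$

The derivative $\partial_s\operatorname{fl}$ is the Poisson kernel, and $\operatorname{fl}$ agrees with the floor at half-integers. Therefore $s-1<\operatorname{fl}(s)<s$, and

$$|\partial_s\operatorname{fl}|\le\frac{2\varepsilon}{\max(\varepsilon,\Delta)^2},\qquad|\partial_\varepsilon\operatorname{fl}|\le\frac1{\max(\varepsilon,\Delta)},\qquad|\operatorname{fl}(s)-\lfloor s\rfloor|\le\frac{2\varepsilon}\Delta. \tag{22}$$

Direct differentiation shows that $|\tilde\psi-\psi|$, $|\partial_s\tilde\psi-\psi'|$ and $|\partial_\varepsilon\tilde\psi|$ are all at most $\varepsilon$.

Write $Y\lesssim\varepsilon^\gamma$ if $|Y|\le\varepsilon^{\gamma-o(1)}$ as $N\to\infty$, uniformly over the stated range with $t\ge1$, $x\in X$ and $|u|\le N^3$. Thus $N^{Ct}\lesssim1$ and $\varepsilon'\lesssim\varepsilon$. Below, "with derivatives" refers to $\partial_t$, $\partial_u$ and $\partial_u^2$.

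Fix $b$ and drop it from the notation. The corresponding summand of (10) is $\chi\alpha\cos(\omega u)$, where

$$\alpha=A_\kappa(\tilde z_\kappa-\tilde z_{\kappa+1}),\qquad\omega=2^{N^{(d+1)\kappa}\tilde s_\kappa}.$$

None of $\chi,\alpha,\omega$ depends on $u$. Since $t-\frac52<\kappa<t+\frac12$, we have $|\log\omega|\le N^{2(d+1)t}$. Hence $\alpha,\omega,\chi,\chi'\lesssim1$. We compare this summand with the terms of (5) that have $k\equiv b\pmod3$. Those terms are $\lesssim1$ with derivatives.

*Case 1: $|t-k-1|>\frac43$ for every integer $k\equiv b\pmod 3$.* The terms of (5) in question vanish. By (22), $\kappa'\lesssim\varepsilon^{-1}$ and $\partial_t\alpha,\partial_t\omega\lesssim\varepsilon^{-2}$. Since $\cos\frac{8\pi}9+\frac34<-\frac18$, we have $\chi,\chi'\lesssim\varepsilon^3$. So the summand is $\lesssim\varepsilon$ with derivatives.

*Case 2: $|t-k-1|\le\frac43$ for some integer $k\equiv b\pmod 3$.* Then $k\ge-1$, and the argument of $\operatorname{fl}$ in $\kappa$ is at distance at least $\frac1{18}$ from $\mathbb Z$. So $\kappa-k\lesssim\varepsilon$ and $\kappa'\lesssim\varepsilon$. By (22), the $t$-derivatives of $\operatorname{fl}(N^\kappa x_l)$ and $\operatorname{fl}(N^{\kappa+1}x_l)$ are $\lesssim1$. Hence the summand is $\lesssim1$ with derivatives, for every $x$.

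If $k\in\{-1,0\}$, then $A_k=0$, and the summand is $\lesssim\varepsilon$ with derivatives.

If $k\ge1$, call $x$ good when all the numbers $N^kx_l$ and $N^{k+1}x_l$ are at distance at least $\varepsilon^{1/4}$ from $\mathbb Z$. For good $x$, (22) shows that $\tilde s_\kappa-s_k$, $\tilde s_{\kappa+1}-s_{k+1}$ and their $t$-derivatives are $\lesssim\varepsilon^{1/2}$. Since $Z'$ is Lipschitz, the mean value theorem gives

$$\alpha\cos(\omega u)-(z_k-z_{k+1})w_k\lesssim\varepsilon^{1/2}\quad\text{with derivatives.}$$

The term $(z_k-z_{k+1})w_k$ is supported in $|t-k-1|\le1$, and there $1-\chi$ and $\chi'$ are $\lesssim\varepsilon^3$. So the same estimate holds with $\chi\alpha$ in place of $\alpha$. By regularity, the points that are not good have mass $\lesssim\varepsilon^{1/4}$.

*The offset.* The difference $\tilde c-c$ is $\lesssim1$ with derivatives everywhere. It is $\lesssim\varepsilon^{1/2}$ with derivatives unless $\operatorname{dist}(4x_1,\mathbb Z)<\varepsilon^{1/4}$. In that case $\operatorname{dist}(Nx_1,\mathbb Z)<N\varepsilon^{1/4}$, so the exceptional set again has mass $\lesssim\varepsilon^{1/4}$.

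Altogether, the four norms in the lemma are $\lesssim\varepsilon^{1/8}$. For $N\ge N_0(d)$, they are therefore at most $2^{-N^t}$. ∎

## 6 Conclusion

The optimization dilemma is not intrinsic to periodic models. When gates admit the frequencies in order, gradient flow on two parameters of a fixed formula reaches every target bounded by one, under any balanced input distribution. For regular balanced inputs, an analytic elementary formula does the same from almost every point of a fixed segment.

These results have clear limits. The architecture is purpose-built and its other constants are frozen. Its gates are deterministic and depend on the input, unlike those of [Wu *et al.*, 2022]. Resolution $N^{-k}$ uses on the order of $kN^{(d+1)k}$ binary digits of $u$, and the flow is stiff, so the time in Theorem 1 is not a count of gradient steps. We show that the trajectory avoids poor local minima, not that the landscape has none. We obtain no rate in Theorem 2, and the case $n=3$ of Yarotsky's conjecture is not covered.
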